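# The Backward Pass of $k$NN Attention: Stability Costs $n^{3/7}$ Retrievals per Token

Claude

*Autonomous unpublished manuscript*

## Abstract

With suitable nearest-neighbor indices, the output of self-attention on $n$ tokens can be approximated from polylogarithmically many retrieved keys per token. The known guarantee for the backward pass is much weaker, with an entrywise error that grows polynomially in $n$. We determine, up to logarithmic factors, how many retrievals the gradient with respect to the values requires. With $k$ retrievals per token, the optimal entrywise error is $\sqrt{n/k}$, so constant error has quadratic cost. We then ask for *stability* in the sense of numerical analysis: the output must be within $\varepsilon$ of the exact answer for some upstream gradient within $\varepsilon$ of the given one. The optimal total number of retrievals becomes $\min\{(n/\varepsilon)^{10/7},\,n^{3/2}/\varepsilon,\,n^2\}$, or $n^{3/7}$ per token for constant $\varepsilon$. Given approximate softmax normalizers, our algorithm uses one ordinary $k$NN index. Our lower bounds allow arbitrarily many indices and exact softmax sampling.

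## 1 Introduction

Training a Transformer (Vaswani et al., 2017) on a sequence of length $n$ incurs the quadratic cost of self-attention twice. The forward pass multiplies by an $n\times n$ stochastic matrix, and the backward pass multiplies by its transpose. Efficient training on long sequences requires speeding up both products.

Several approaches address the backward pass. FlashAttention (Dao et al., 2022) computes it exactly with less memory traffic, and Pankov and Harik (2025) sparsify it at random after a dense forward pass. Sub-quadratic approximations are known when the entries of the inputs are small (Alman and Song, 2024) or the dimension is constant (Gupta et al., 2025).

Our subject is $k$NN attention, which makes neither assumption and finds the important keys through a black-box search index. Its forward pass is now well understood. Building on Mussmann and Ermon (2016) and Mussmann et al. (2017), Haris (2024) analyzed it with about $\sqrt n$ keys per token. Zharkov et al. (2026) proved that $\Theta(\sqrt n/\varepsilon)$ keys are optimal for one ordinary index, and that $O(\varepsilon^{-2})$ suffice once a random coordinate is appended to the keys. Li (2026) gave error certificates for a related sampler.

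These sharp results concern only the forward pass. For the backward pass, Haris (2024) proposed a random-walk estimator whose entrywise error after $N$ walks is $\widetilde O(n/\sqrt N)$. The difficulty is that one key can be attended to by every token, so $n$ small errors accumulate in its gradient. We show that this cannot be avoided.

However, the upstream gradient that enters an approximate attention layer was computed from an approximate output, so it is already slightly wrong. This suggests the following question: *how many retrievals does it take to return nearly the right gradient for nearly the right upstream gradient?*

**Notation.** Let $Q,K,V\in\mathbb R^{n\times d}$ and $S=QK^T$. Row $i$ has *normalizer* $Z_i=\sum_je^{S_{ij}}$. The attention weights are $P_{ij}=e^{S_{ij}}/Z_i$, and the output is $O=PV$. If $D^O$ is the gradient of a loss with respect to $O$, then the gradient with respect to $V$ is $D^V=P^TD^O$.

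We fix one column $x$ of $D^O$, scaled so that $\|x\|_\infty\le1$, and estimate $P^Tx$. Our algorithms choose their retrievals without looking at $x$, so the same retrievals serve all $d\le\mathrm{poly}(n)$ columns.

Throughout, $n$ is sufficiently large and $\widetilde O,\widetilde\Theta$ hide powers of $\log n$. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$. We write $\preceq$ for the positive semidefinite order. Appendix A states the probabilistic tools we use.

**Definition 1 (Retrieval).** An algorithm is given $K,V,x$ and accesses $Q$ only through retrievals. A *retrieval* specifies a row $i$ and a bias vector $\theta\in(\mathbb R\cup\{-\infty\})^n$ with at least one finite entry. It returns the smallest $j$ maximizing $S_{ij}+\theta_j$, together with $S_{ij}$.

One retrieval can evaluate a chosen score. With independent Gumbel biases, it draws an exact sample from row $i$ of $P$. A top-$k$ query to an index on any subset of the keys, with or without an appended coordinate, amounts to $k$ retrievals. Costs per token are averages over the $n$ tokens.

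**Definition 2 (Accuracy and stability).** A vector $\widehat y$ is *$\varepsilon$-accurate* if $\|\widehat y-P^Tx\|_\infty\le\varepsilon$. It is *$\varepsilon$-stable* if there exists $x'$ with
$$\|x'-x\|_\infty\le\varepsilon\qquad\text{and}\qquad\|\widehat y-P^Tx'\|_\infty\le\varepsilon.$$

The second notion is the mixed forward-backward error of numerical analysis (Higham, 2002). The attention matrix is not perturbed, and the algorithm need not find $x'$.

### 1.1 Our Contributions

#### 1.1.1 The Limits of Entrywise Accuracy

We first determine the best entrywise error. Part (a) shows that the estimator of Haris (2024) is optimal when each walk costs one retrieval.

**Theorem 3.** *There is a constant $c_0>0$ such that, for $2\le k\le c_0n$, the smallest worst-case entrywise error achievable with probability $2/3$ from $nk$ retrievals is*

*(a) $\widetilde\Theta(\sqrt{n/k})$ in general, and*

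*(b) $\widetilde\Theta(\sqrt n/k)$ if the exact normalizers are given for free.*

#### 1.1.2 The Cost of a Stable Backward Pass

Stability absorbs small errors in the normalizers, so part (b) suggests a cost of $\sqrt n$ retrievals per token. Our main theorem shows that the true exponent is smaller.

**Theorem 4.** *For $0<\varepsilon\le1/2$, let*
$$T(n,\varepsilon)=\min\left\{(n/\varepsilon)^{10/7},\ n^{3/2}/\varepsilon,\ n^2\right\}.$$
*An $\varepsilon$-stable estimate can be computed with high probability from $\widetilde O(T(n,\varepsilon))$ retrievals. Every algorithm that succeeds with probability $2/3$ on all inputs needs $\Omega(T(n,\varepsilon))$ retrievals, even if it is given the exact normalizers.*

For constant $\varepsilon$, the costs are as follows.

| Task | Retrievals per token |
|---|---|
| Forward pass (Zharkov et al., 2026) | $\widetilde O(1)$ |
| Stable gradient | $\widetilde\Theta(n^{3/7})$ |
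| Accurate gradient, exact normalizers given | $\widetilde\Theta(\sqrt n)$ |
| Accurate gradient | $\Theta(n)$ |

These results count retrievals. The algorithm behind the term $n^{3/2}/\varepsilon$ also does only $\widetilde O(1)$ arithmetic per retrieval for each column $x$. The algorithm behind $(n/\varepsilon)^{10/7}$ solves regression problems between retrievals, and we do not claim that it runs in sub-quadratic time. The lower bounds use a dimension $d$ polynomial in $n$. This is unavoidable in the model, since $d$ suitably chosen scores determine a row of $S$.

## 2 Approximating the Gradient by Sampling

### 2.1 Sampling from the Rows

We begin with the upper bounds of Theorem 3. Draw independent samples $J_{i1},\dots,J_{ik}$ from each row $i$ of $P$, and set
$$\widehat y_j=\frac1k\sum_{i,s}x_i\,\mathbf 1[J_{is}=j].$$
This is a stratified form of the estimator of Haris (2024). It is unbiased and has $nk$ independent terms of size at most $1/k$. Hoeffding's inequality gives error $\widetilde O(\sqrt{n/k})$ in every coordinate.

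If the normalizers are known, a top-$k$ query finds all entries of a row that exceed $1/k$. We add their contributions exactly, and we count a sample only when it lands on an entry $P_{ij}\le1/k$. The variance of each coordinate is now at most $nk\cdot k^{-2}\cdot k^{-1}=n/k^2$. Bernstein's inequality gives error $\widetilde O(\sqrt n/k)$ from $2nk$ retrievals, and replacing $k$ by $\lfloor k/2\rfloor$ gives the claimed bound. Banerjee and Lofgren (2015) use a similar combination of exact and sampled contributions for Markov chains.

### 2.2 Working with Approximate Normalizers

For independent standard Gumbel variables $\theta_j$, the quantity $\exp(-\max_j(S_{ij}+\theta_j))$ is exponential with rate $Z_i$. Averaging $O(\varepsilon^{-2}\log n)$ copies per row and rescaling gives, with high probability, estimates
$$Z_i\le\widehat Z_i\le(1+\varepsilon)Z_i. \tag{1}$$
Any forward pass that provides (1) can replace this step. From here on, our algorithms use only individual scores and top-$k$ queries to the unmodified keys.

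Define $\widetilde P_{ij}=e^{S_{ij}}/\widehat Z_i$. Its rows sum to at most $1$, so a top-$\lceil s\rceil$ query finds every entry of a row that exceeds $1/s$. Also, $\widetilde P^Tx'=P^Tx''$ with $x_i''=x_i'Z_i/\widehat Z_i$. Hence an estimate that is $\eta$-stable for $\widetilde P$ is $(\eta+\varepsilon)$-stable for $P$.

### 2.3 Estimating the Small Entries without an Index

For a parameter $1\le L\le n$, the *fringe* of $\widetilde P$ is the matrix obtained by setting all entries larger than $1/L$ to zero.

**Lemma 5.** *Let $F$ be the fringe and let $\varepsilon\le1$. With high probability, $F^Tx$ can be estimated to entrywise error $\varepsilon$ from $\widetilde O(n^2/(L\varepsilon^2))$ scores.*

*Proof.* Let $c_j=\sum_iF_{ij}$. For uniform $i$, the variable $nF_{ij}x_i$ has mean $(F^Tx)_j$, magnitude at most $n/L$, and second moment at most $nc_j/L$. By Bernstein's inequality, the average of $\lceil n\log n/(L\lambda)\rceil$ copies has error $O(\sqrt{\lambda c_j}+\lambda)$ with high probability.

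Apply this first to the all-ones vector, with $\lambda$ a small constant. We obtain $\widehat c_j\ge0$ with $|\widehat c_j-c_j|\le(c_j+1)/2$. Then apply it to $x$ with fresh samples, taking $\lambda$ to be a small constant times $\varepsilon^2/(\widehat c_j+1)$. The error is at most $\varepsilon$. The cost bound follows from $\sum_j(\widehat c_j+1)\le3n$. ∎

Taking $L=\sqrt n/\varepsilon$ and retrieving all larger entries gives our first stable algorithm.

**Theorem 6.** *Let $n^{-1/2}\le\varepsilon\le1/2$. Given (1), an $\varepsilon$-stable estimate can be computed with high probability from $\widetilde O(n^{3/2}/\varepsilon)$ retrievals.*

**Remark 7.** Sampling alone cannot achieve this. Suppose that every row is $(p,1-p,0,\dots,0)$ and that $x$ is all ones. A stable estimate satisfies $\widehat y_1/(\widehat y_1+\widehat y_2)=p\pm O(\varepsilon/n)$. An estimator that sees only the endpoints of walks is therefore estimating the bias of a coin, and it needs $\Omega(n^2/\varepsilon^2)$ walks.

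## 3 Going Below $\sqrt n$ via Prediction and Halving

To improve on Theorem 6, we take $L$ larger than $\sqrt n$ and read only a few rows to that depth. At each stage we discard a random half of the rows, double the weights of the survivors, and read the survivors twice as deeply.

The error caused by halving can exceed $\varepsilon$ by a polynomial factor. We will arrange that almost all of it has the form $\widetilde P^T\delta$ for a small vector $\delta$.

The scheme resembles multilevel Monte Carlo (Giles, 2008), with the regression estimator of survey sampling (Cassel et al., 1976) at each level. Bounding a sampling error by a small combination of rows is dual to $\ell_1$ row sampling (Cohen and Peng, 2015). The new obstacle is that the error comes from the unread part of each row, while $\delta$ multiplies whole rows.

### 3.1 Predicting the Unread Entries

For $1\le s\le L$, split row $i$ of $\widetilde P$ as $h_i+b_i+f_i$, where

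- the *head* $h_i$ contains the entries larger than $1/s$;
- the *body* $b_i$ contains the entries in $(1/L,1/s]$;
- $f_i$ is the corresponding row of the fringe.

Since $\|b_i\|_2^2\le\|b_i\|_\infty\|b_i\|_1$, we have $\|b_i\|_2\le\alpha:=s^{-1/2}$.

We learn to predict bodies from heads using a small sample of rows. The part that cannot be predicted can be reproduced by a perturbation that barely changes the weighted sum of the heads. The following lemma, proved in Appendix B, makes this precise.

**Lemma 8 (Prediction).** *Let $U\subseteq[n]$ and let $M\in[n]$. Given the heads of the rows in $U$, a randomized procedure reads $O(M\log n)$ bodies and outputs vectors $\widehat b_i$, $i\in U$, with the following property. Fix weights $|w_i|\le W$, and draw independent uniform signs $\sigma_i$ after the procedure ends. With high probability there exists $\delta\in\mathbb R^n$ such that*
$$\|\delta\|_\infty+\Big\|\sum_{i\in U}\sigma_iw_i(b_i-\widehat b_i)-\widetilde P^T\delta\Big\|_\infty\le O(\log^3n)\,W\sqrt{|U|}\left(\sqrt{\frac\alpha M}+\frac1L\right).$$

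### 3.2 The Algorithm

Put $X=n/\varepsilon$ and assume that $\varepsilon\ge n^{-1/6}$, which is equivalent to $X^{6/7}\le n$. Set
$$L=X^{4/7},\qquad M=\lceil X^{6/7}\rceil,\qquad R=\lfloor\log_2(n/X^{6/7})\rfloor.$$
The *core* $u_i=h_i+b_i$ of a row consists of its entries larger than $1/L$. It does not depend on $s$.

> **Algorithm 1: Estimating $P^Tx$ by prediction and halving**
>
> 1. Initialize $\widehat y$ to the estimate of $F^Tx$ from Lemma 5, and set $U_0=[n]$.
> 2. For $\tau=0,\dots,R-1$:
>    - (a) Set $s=2^{\tau-R}L$ and retrieve the heads of the rows in $U_\tau$.
>    - (b) Apply Lemma 8 to $U_\tau$ to obtain the vectors $\widehat b_i$.
>    - (c) Draw independent signs $\sigma_i$ and set $U_{\tau+1}=\{i\in U_\tau:\sigma_i=1\}$.
>    - (d) Update $\widehat y\leftarrow\widehat y-2^\tau\sum_{i\in U_\tau}\sigma_ix_i(h_i+\widehat b_i)$.
> 3. Retrieve the cores of the rows in $U_R$, and return $\widehat y+2^R\sum_{i\in U_R}x_iu_i$.

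### 3.3 Cost and Error Analysis

The size of $U_\tau$ is binomial with mean $n2^{-\tau}\ge X^{6/7}\ge n^{6/7}$. Hence $|U_\tau|\le2n2^{-\tau}$ for all $\tau$ with high probability.

Each execution of Step 2(a), as well as Step 3, then costs $O(nL2^{-R})=O(X^{10/7})$ retrievals. Step 2(b) costs $\widetilde O(ML)=\widetilde O(X^{10/7})$. Step 1 costs $\widetilde O(X^2/L)=\widetilde O(X^{10/7})$.

To bound the error, let $C_\tau=2^\tau\sum_{i\in U_\tau}x_iu_i$. Then
$$\widetilde P^Tx=C_0+F^Tx\qquad\text{and}\qquad C_{\tau+1}-C_\tau=2^\tau\sum_{i\in U_\tau}\sigma_ix_iu_i.$$
By telescoping, the output minus $\widetilde P^Tx$ equals the error of Step 1 plus
$$\sum_{\tau<R}\ \sum_{i\in U_\tau}\sigma_i2^\tau x_i(b_i-\widehat b_i).$$

Apply Lemma 8 to each inner sum, conditionally on the earlier stages, with $W=2^\tau$. We have $W^2|U_\tau|\le2n2^\tau$ and $2^\tau\alpha\le2^RL^{-1/2}$, while $2^R\le nX^{-6/7}$. Therefore
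$$\frac{W^2|U_\tau|\alpha}{M}\le\frac{2n^2}{X^{6/7}X^{2/7}X^{6/7}}=2\varepsilon^2,\qquad\frac{W^2|U_\tau|}{L^2}\le\frac{2n^2}{X^{6/7}X^{8/7}}=2\varepsilon^2.$$
Adding the perturbations from the $R=O(\log n)$ stages and using Section 2.2, we obtain the following.

**Theorem 9.** *Let $n^{-1/6}\le\varepsilon\le1/2$. Given (1), with high probability Algorithm 1 makes $\widetilde O((n/\varepsilon)^{10/7})$ retrievals and returns an $O(\varepsilon\log^4n)$-stable estimate.*

*Proof of the upper bound in Theorem 4.* Let $\varepsilon'=\varepsilon/(C\log^4n)$ for a large constant $C$. If $\varepsilon'<n^{-1/2}$, read all $n^2$ scores. Otherwise compute (1) at precision $\varepsilon'$. Then use Theorem 6 if $\varepsilon'<n^{-1/6}$, and Theorem 9 if not.

The three ranges correspond to the three terms of $T(n,\varepsilon')$. In the last two, $n/\varepsilon'^2\le T(n,\varepsilon')$, so the normalizers fit within the budget. Finally, $T(n,\varepsilon')=\widetilde O(T(n,\varepsilon))$. ∎

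## 4 Lower Bounds

### 4.1 Hiding Signs from the Index

All of our instances take $K=I$, so the scores can be chosen freely. There are $m$ groups of $c=\lfloor n/m\rfloor\ge n/(2m)$ identical rows, on which $x_i=1$. Leftover rows have known scores and $x_i=0$. The only unknown is a uniformly random sign matrix $\Xi=(\xi_{gj})\in\{\pm1\}^{m\times L}$.

Every unknown score is determined by one sign and takes one of two values, *high* or *low*. These two values are the same throughout the instance. Weights that we describe as zero can be replaced by sufficiently small known positive numbers, which changes only the constants below. By averaging, it suffices to consider deterministic algorithms.

**Lemma 10.** *An algorithm making at most $mL/80$ retrievals can be simulated by revealing signs one at a time. With probability at least $9/10$, at most $mL/4$ signs are revealed. Conditionally on the revealed signs, the others are independent and uniform.*

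*Proof.* To answer a retrieval, scan the keys of finite bias in decreasing order of bias, breaking ties by index. Skip keys whose scores are already known. For every other key, reveal its sign, and stop at the first high score.

No key that remains hidden can beat this one, so the answer is determined. Each new score is high with probability $1/2$. A retrieval therefore reveals at most two signs in expectation, and Markov's inequality applies. ∎

The same simulation works for retrievals along a column. Our lower bounds thus also allow indices on the queries.

### 4.2 Lower Bounds for Accuracy

*Proof of the lower bound in Theorem 3(a).* Take $L=n-1$ and $m=\lceil160k\rceil$, so that $nk\le mL/80$. In group $g$, give key $j\le L$ the unnormalized weight $2+\xi_{gj}$, and give key $n$ the weight $2L$. Then
$$(P^Tx)_n=\sum_g\frac{2Lc}{4L+\sum_j\xi_{gj}}.$$
Changing any sign from $+1$ to $-1$ increases this quantity by at least $4c/(25L)$.

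By Lemma 10, with probability $9/10$ at least $mL/2$ signs remain hidden. By Lemma 11 in Appendix A, the probability of error at most $\eta$ is then bounded by
$$\frac{1+25\eta L/(2c)}{\sqrt{mL/2}}.$$
Success with probability $2/3$ requires $\eta=\Omega(c\sqrt{m/L})=\Omega(\sqrt{n/k})$. ∎

The other two lower bounds use the *paired instance*, defined for $L\le m\le n/4$. Group $g$ has a private key, to which it gives weight $1/2$. There are also $L$ shared pairs of keys $j^+,j^-$, to which group $g$ gives weights
$$\frac{2+\xi_{gj}}{8L}\qquad\text{and}\qquad\frac{2-\xi_{gj}}{8L}.$$
Leftover rows attend only to one further key. Every normalizer equals $1$, so revealing the normalizers gives no information.

If at most $mL/4$ signs are revealed, then at least $L/2$ columns of $\Xi$ have at least $m/2$ hidden signs. We call these columns *open*.

*Proof of the lower bound in Theorem 3(b).* Take $m=\lfloor n/4\rfloor$ and $L=\lceil80nk/m\rceil=O(k)$. We have $L\le m$ when $c_0$ is small. For an open column $j$, raising any hidden sign increases $(P^Tx)_{j^+}$ by $c/(4L)$. Lemmas 10 and 11 give $\eta=\Omega(c\sqrt m/L)=\Omega(\sqrt n/k)$. ∎

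### 4.3 The Lower Bound for Stability

Here the private keys are essential. They force the output to commit to the total weight that $x'$ gives each group, which leaves little freedom to explain errors elsewhere.

*Proof of the lower bound in Theorem 4.* Run an algorithm making at most $mL/80$ retrievals on the paired instance, and let $\widehat y$ be its output. Let $\widehat w_g$ be twice the coordinate of $\widehat y$ at the private key of group $g$, clipped to $[c/2,3c/2]$. Put $\widehat s_j=4L(\widehat y_{j^+}-\widehat y_{j^-})$. The revealed signs determine both $\widehat w$ and $\widehat s$.

Suppose that $\widehat y$ is $\varepsilon$-stable with witness $x'$. Let $w_g\in[c/2,3c/2]$ be the sum of $x'$ over group $g$. The private and shared keys give, respectively,
$$\|\widehat w-w\|_\infty\le2\varepsilon\qquad\text{and}\qquad\|\widehat s-\Xi^Tw\|_\infty\le8L\varepsilon.$$
With probability $9/10$ we have $\|\Xi\|_{\mathrm{op}}\le C_1\sqrt m$ for an absolute constant $C_1$. On this event, stability implies
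$$\|\widehat s-\Xi^T\widehat w\|_2\le8\varepsilon L^{3/2}+2C_1\varepsilon m. \tag{2}$$

Now condition on a simulation that reveals at most $mL/4$ signs. In an open column $j$, raising a hidden sign increases $(\Xi^T\widehat w)_j$ by at least $c$. For large $m$, Lemma 11 gives
$$\Pr\left[|\widehat s_j-(\Xi^T\widehat w)_j|\le c\sqrt m/100\right]\le1/20.$$
By Markov's inequality, with probability $9/10$ this event occurs for at most half of the open columns. In that case
$$\|\widehat s-\Xi^T\widehat w\|_2\ge c\sqrt{mL}/200. \tag{3}$$

The three exceptional events have total probability at most $3/10$. If the algorithm succeeds with probability $2/3$, then (2) and (3) hold together for some $\Xi$. Using $c\ge n/(2m)$ and writing $X=n/\varepsilon$, we conclude that
$$X\le C_2\left(L\sqrt m+m^{3/2}/\sqrt L\right) \tag{4}$$
for an absolute constant $C_2$.

For a small constant $\gamma>0$, choose
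$$m=\left\lfloor\min\{n/4,\ \gamma X^{6/7}\}\right\rfloor,\qquad L=\left\lfloor\min\{m,\ \gamma X/\sqrt m\}\right\rfloor.$$
Then $L\sqrt m\le\gamma X$. If $L=m$, the second term in (4) is $m\le\gamma X$. Otherwise $L\ge\gamma X/(2\sqrt m)$, and that term is at most $\sqrt2\,m^{7/4}/\sqrt{\gamma X}\le\sqrt2\,\gamma^{5/4}X$.

For small $\gamma$, both cases contradict (4). The algorithm therefore needs more than $mL/80$ retrievals, and
$$mL=\Omega\left(\min\{m^2,X\sqrt m\}\right)=\Omega\left(\min\{n^2,X\sqrt n,X^{10/7}\}\right).\qquad∎$$

## 5 Conclusion

The backward pass of $k$NN attention is polynomially harder than the forward pass. Constant entrywise error has quadratic cost, while stability costs $\widetilde\Theta(n^{3/7})$ retrievals per token.

Two questions remain. First, can the running time be made to match the retrieval bound? Second, $D^K$ can be assembled from products of the form $P^Tx$, and Theorem 4 applies to each with its own perturbation. We do not know the cost of explaining all three gradients by a single perturbed $D^O$.

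## Appendix

## A Preliminaries

We use the scalar Chernoff, Hoeffding and Bernstein inequalities. We also use the fact that a uniform $m\times L$ sign matrix has operator norm $O(\sqrt m+\sqrt L)$ with probability $9/10$ (Vershynin, 2018, Theorem 4.4.5).

**Lemma 11 (after Erdős, 1945).** *Suppose that $f:\{\pm1\}^N\to\mathbb R$ increases by at least $\beta>0$ whenever a coordinate changes from $-1$ to $+1$. For uniform $\xi$, every $a\in\mathbb R$ and every $\eta\ge0$,*
$$\Pr[|f(\xi)-a|\le\eta]\le(1+2\eta/\beta)/\sqrt N.$$

*Proof.* Every chain inside the event has at most $1+2\eta/\beta$ elements, so the event is a union of at most that many antichains. By Sperner's theorem, each antichain has probability at most $1/\sqrt N$. ∎

**Lemma 12 (Matrix Chernoff bound for adapted sequences).** *Let $X_t$ be a finite adapted sequence of $n\times n$ matrices with $0\preceq X_t\preceq\rho I$. Let $\overline X_t$ be the conditional expectation of $X_t$ given the past. With high probability,*
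$$\sum X_t\preceq2\sum\overline X_t+O(\rho\log n)I\qquad\text{and}\qquad\sum\overline X_t\preceq2\sum X_t+O(\rho\log n)I.$$

*Proof.* Tropp (2011, Section 2) shows that $\mathbb E\operatorname{tr}\exp\sum_t(A_t-V_t)\le n$ whenever the symmetric matrices $A_t$ are adapted, the $V_t$ are predictable, and $\log\mathbb E_{t-1}e^{A_t}\preceq V_t$.

By convexity of the exponential on $[0,1]$, this applies with $A_t=\pm X_t/\rho$ and $V_t=(e^{\pm1}-1)\overline X_t/\rho$. Markov's inequality bounds the top eigenvalue of $\sum_t(A_t-V_t)$ by $O(\log n)$ in both cases. It remains to note that $e-1\le2$ and $1-e^{-1}\ge1/2$. ∎

## B Proof of Lemma 8

Least-squares residuals are orthogonal to the regressors, so a perturbation built from them leaves the heads alone. But the residuals may be concentrated on a few rows, which would make $\|\delta\|_\infty$ large. We prevent this by giving every sampled row a random variance, as in normal scale mixtures (Andrews and Mallows, 1974).

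Our predictor may also abstain, as in reliable learning (Rivest and Sloan, 1988). We work in rounds, each of which *settles* some rows and passes the others on.

### B.1 One Round of Prediction

Let $U$ now denote the rows that are still unsettled. If $|U|\le M$, read all their bodies and set $\widehat b_i=b_i$. Otherwise put $\kappa=16\alpha$ and
$$J=\Big\{j:\sum_{i\in U}h_{ij}\ge128|U|/M\Big\},\qquad\psi_i=\sqrt M\,(h_{ij})_{j\in J}.$$
Each head sums to at most $1$, so $|J|\le M/128$.

Draw a *pilot* $i_1,\dots,i_{2M}$ independently and uniformly from $U$, and read its bodies. Let $\Psi_t$ and $B_t$ have rows $\psi_{i_l}^T$ and $b_{i_l}^T$ for $l\le t$. For $r\in[1,\infty)^t$, define
$$\Sigma_t=\operatorname{diag}(r)+\Psi_t\Psi_t^T,\qquad Y_t=\Sigma_t^{-1}B_t,\qquad G_t=B_t^TY_t,\qquad E_t=\operatorname{tr}G_t/\kappa^2.$$
Let $\pi$ be the law of $1+\mathrm{Exp}(1)$, and define the probability measure
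$$\mu_t(dr)=\zeta_t^{-1}e^{-E_t(r)}\,\pi^{\otimes t}(dr),$$
with normalizing constant $\zeta_t$ and $\zeta_0=1$. This measure is log-concave, although the proof does not use that fact.

The *prediction* for row $i$ from $(t,r)$, and its *uncertainty*, are
$$\beta_i=Y_t^T\Psi_t\psi_i,\qquad\ell_i=\|\psi_i\|_2^2-\psi_i^T\Psi_t^T\Sigma_t^{-1}\Psi_t\psi_i.$$
We have $\ell_i\ge0$, since it is a Schur complement of a positive semidefinite matrix. Call the prediction *confident* if $\ell_i\le1$ and $\|\beta_i\|_2\le2\kappa$. This can be checked without reading $b_i$, and it implies $\|b_i-\beta_i\|_2\le3\kappa$.

> **Algorithm 2: One round**
>
> 1. Draw the pilot and read its bodies.
> 2. For $t=M+1,\dots,2M$, independently draw $r^{(t)}\sim\mu_{t-1}$, and predict every row of $U$ from $(t-1,r^{(t)})$.
> 3. Settle each row that has at least $M/2$ confident predictions, and let $\widehat b_i$ be the average of those predictions.

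### B.2 Properties of the Regression

Write $y_l^T$ for row $l$ of $Y_t$.

**The residuals are small.** We have $\partial E_t/\partial r_l=-\|y_l\|_2^2/\kappa^2$. The integral of $\partial_{r_l}e^{-E_t-r_l}$ over $r_l\in[1,\infty)$ is nonpositive, because $e^{-E_t-r_l}$ vanishes at infinity. Integrating over the other coordinates gives
$$\mathbb E_{\mu_t}\|y_l\|_2^2\le\kappa^2. \tag{5}$$

**The residuals are nearly orthogonal to the features.** Since $G_t=Y_t^T\Sigma_tY_t$ and $\Sigma_t\succeq I+\Psi_t\Psi_t^T$,
$$Y_t^TY_t\preceq G_t,\qquad\|\Psi_t^TY_t\|_F^2\le\operatorname{tr}G_t\le t\alpha^2. \tag{6}$$

**The total uncertainty is small.** The matrix $\Psi_t\Psi_t^T\Sigma_t^{-1}$ has rank at most $|J|$ and eigenvalues in $[0,1]$. Taking its trace,
$$\sum_{l\le t}\left(1-r_l(\Sigma_t^{-1})_{ll}\right)\le|J|. \tag{7}$$

**Adding one row.** Write $r=(r',r_t)$, and let $\beta,\ell$ be the prediction and uncertainty for row $i_t$ from $(t-1,r')$. Block inversion gives
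$$\Sigma_t^{-1}=\begin{pmatrix}\Sigma_{t-1}^{-1}&0\\0&0\end{pmatrix}+\frac{zz^T}{r_t+\ell},\qquad z=\begin{pmatrix}-\Sigma_{t-1}^{-1}\Psi_{t-1}\psi_{i_t}\\1\end{pmatrix}.$$
Since $B_t^Tz=b_{i_t}-\beta$, it follows that
$$(\Sigma_t^{-1})_{tt}=\frac1{r_t+\ell},\qquad y_t=\frac{b_{i_t}-\beta}{r_t+\ell},\qquad\Delta_t:=E_t-E_{t-1}=\frac{\|b_{i_t}-\beta\|_2^2}{\kappa^2(r_t+\ell)}. \tag{8}$$

Let $\nu_t=\mu_{t-1}\otimes\pi$. Then $\zeta_t/\zeta_{t-1}=\mathbb E_{\nu_t}e^{-\Delta_t}\le1$. Hence every positive semidefinite or nonnegative function $A(r)$ satisfies
$$\mathbb E_{\nu_t}[e^{-\Delta_t}A]=\frac{\zeta_t}{\zeta_{t-1}}\,\mathbb E_{\mu_t}A\preceq\mathbb E_{\mu_t}A. \tag{9}$$

### B.3 Most Rows Are Settled

Define
$$q_t=1-e^{-\Delta_t}\frac{r_t}{r_t+\ell}=(1-e^{-\Delta_t})+e^{-\Delta_t}\frac{\ell}{r_t+\ell}.$$
Suppose that the prediction for $i_t$ is not confident and that $r_t\le2$. If $\ell>1$, then $r_t/(r_t+\ell)\le2/3$. Otherwise $\|b_{i_t}-\beta\|_2\ge\kappa$, so $\Delta_t\ge1/3$. In either case $q_t\ge1/4$.

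Under $\nu_t$, the event $r_t\le2$ has probability more than $1/2$ and is independent of confidence. The probability of a non-confident prediction is therefore at most $8\,\mathbb E_{\nu_t}q_t$.

For the first term of $q_t$, the inequality $1-a\le-\ln a$ and (6) give
$$\sum_{t\le2M}\mathbb E_{\nu_t}[1-e^{-\Delta_t}]\le-\ln\zeta_{2M}\le2M\alpha^2/\kappa^2=M/128.$$
By (8) and (9), the second term has $\nu_t$-expectation at most $\mathbb E_{\mu_t}[1-r_t(\Sigma_t^{-1})_{tt}]$. The pilot is exchangeable, so (7) bounds the average of this over the pilot by $|J|/t$. Summing over $M<t\le2M$ gives at most $|J|\le M/128$.

Since $i_t$ is uniform and independent of the earlier pilot rows, a uniformly random row of $U$ receives at most $M/8$ non-confident predictions in expectation. By Markov's inequality, the expected number of unsettled rows is at most $|U|/4$. Thus $O(\log n)$ rounds settle all rows with high probability, and they read $O(M\log n)$ bodies.

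### B.4 Bounding the Prediction Errors

We now compare errors on unread rows with residuals on the pilot. The argument is a matrix version of the forward and backward martingale method of Aden-Ali et al. (2023). All sums over $t$ below run over $M<t\le2M$.

Pad each $Y_t$ with zero rows to height $2M$, and define
$$Y=\frac1M\sum_t\mathbb E_{\mu_t}Y_t,\qquad G=\frac1M\sum_t\mathbb E_{\mu_t}G_t.$$

Let $X_t(i,r')$ equal $(b_i-\beta_i)(b_i-\beta_i)^T$ if the prediction for $i$ from $(t-1,r')$ is confident, and zero otherwise. Its norm is at most $9\kappa^2$. Consider the three matrices
$$X_t^{(1)}=\frac1{|U|}\sum_{i\in U}X_t(i,r^{(t)}),\qquad X_t^{(2)}=\mathbb E[X_t^{(1)}\mid\text{pilot}],\qquad X_t^{(3)}=\mathbb E_{r'\sim\mu_{t-1}}X_t(i_t,r').$$
We apply Lemma 12 three times, each time losing a factor of $2$ and an additive $O(\kappa^2\log n)I$.

1. Given the pilot, the $X_t^{(1)}$ are independent with means $X_t^{(2)}$. This bounds $\sum X_t^{(1)}$ by $\sum X_t^{(2)}$.
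2. Reveal the pilot in order. Since $\mathbb E[X_t^{(3)}\mid i_1,\dots,i_{t-1}]=X_t^{(2)}$, this bounds $\sum X_t^{(2)}$ by $\sum X_t^{(3)}$.
3. Let $\mathcal F_t$ be generated by the multiset $\{i_1,\dots,i_t\}$ and the sequence $i_{t+1},\dots,i_{2M}$. These $\sigma$-fields increase as $t$ decreases. The regression does not depend on the order of its rows, so $X_t^{(3)}$ is $\mathcal F_{t-1}$-measurable. Running backward in time bounds $\sum X_t^{(3)}$ by $\sum\mathbb E[X_t^{(3)}\mid\mathcal F_t]$.

If the prediction for $i_t$ is confident and $r_t\le2$, then $r_t+\ell\le3$ and $\Delta_t\le9$. By (8) and (9),
$$\tfrac12X_t^{(3)}\preceq9e^9\,\mathbb E_{\nu_t}[e^{-\Delta_t}y_ty_t^T]\preceq9e^9\,\mathbb E_{\mu_t}[y_ty_t^T].$$
Given $\mathcal F_t$, the first $t$ pilot rows are in uniformly random order. Together with (6), this gives
$$\mathbb E[X_t^{(3)}\mid\mathcal F_t]\preceq\frac{18e^9}{t}\,\mathbb E_{\mu_t}[Y_t^TY_t]\preceq\frac{18e^9}{M}\,\mathbb E_{\mu_t}G_t.$$

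For a settled row, convexity gives $(b_i-\widehat b_i)(b_i-\widehat b_i)^T\preceq\frac2M\sum_tX_t(i,r^{(t)})$. Combining these bounds and using $\kappa^2=O(\alpha)$, we obtain with high probability
$$\sum_{i\text{ settled}}(b_i-\widehat b_i)(b_i-\widehat b_i)^T\preceq O\!\left(\frac{|U|\log n}{M}\right)(G+\alpha I). \tag{10}$$

### B.5 Constructing the Perturbation

Let $H,B,F_*$ be the $2M\times n$ matrices whose rows are the heads, bodies and fringes of the pilot. By definition, $B^TY=G$. Jensen's inequality, (5) and (6) give three further facts:

- $Y^TY\preceq G$;
- every row of $Y$ has norm at most $\kappa$;
- for $j\in J$, row $j$ of $H^TY$ has norm at most $\sqrt2\,\alpha$.

Each row of $U$ appears in the pilot at most twice in expectation, and each column of $H$ outside $J$ has expected sum at most $256$. By the Chernoff bound, all these multiplicities and column sums are $O(\log n)$ with high probability.

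Condition on everything except the signs, and set
$$g=\sum_{i\text{ settled}}\sigma_iw_i(b_i-\widehat b_i),\qquad v=(G+\alpha I)^{-1}g.$$
By (10) and Hoeffding's inequality, every fixed vector $a$ satisfies, with high probability,
$$|\langle a,v\rangle|\le\Gamma\sqrt{a^T(G+\alpha I)^{-1}a}\le\frac{\Gamma\|a\|_2}{\sqrt\alpha},\qquad\Gamma=O(\log n)\,W\sqrt{|U|/M}. \tag{11}$$
We use (11) for $O(n)$ vectors $a$.

Define $\delta_i=\sum_{l:\,i_l=i}(Yv)_l$. Applying (11) to the rows of $Y$ gives $\|Yv\|_\infty\le16\Gamma\sqrt\alpha$. Hence $\|\delta\|_\infty=O(\Gamma\sqrt\alpha\log n)$. Moreover, $B^TYv=Gv=g-\alpha v$, so
$$\widetilde P^T\delta-g=-\alpha v+H^TYv+F_*^TYv.$$
We bound the three terms on the right.

1. Applying (11) to the coordinate vectors gives $\|\alpha v\|_\infty\le\Gamma\sqrt\alpha$.
2. For $j\in J$, (11) gives $|(H^TYv)_j|\le\sqrt2\,\Gamma\sqrt\alpha$. For $j\notin J$, the column sum bound gives $|(H^TYv)_j|=O(\log n)\|Yv\|_\infty=O(\Gamma\sqrt\alpha\log n)$.
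3. A column $f$ of $F_*$ has norm at most $\sqrt{2M}/L$. Since $Y^TY\preceq G$, we have $Y(G+\alpha I)^{-1}Y^T\preceq I$. The first inequality in (11), with $a=Y^Tf$, gives $|f^TYv|\le\Gamma\sqrt{2M}/L$.

The rows settled in this round therefore satisfy
$$\|\delta\|_\infty+\|g-\widetilde P^T\delta\|_\infty\le O(\log^2n)\,W\sqrt{|U|}\left(\sqrt{\frac\alpha M}+\frac1L\right).$$
Rows whose bodies were read directly at the end contribute zero. Adding the perturbations from the $O(\log n)$ rounds proves Lemma 8. ∎
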